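# STRONG CONVERGENCE OF MULTI-STEP ITERATION CAN HOLD FOR $N$ MAPPINGS AND FAIL FOR $N+1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saluja proved two strong convergence theorems for the multi-step iteration with errors of finitely many uniformly equi-continuous, asymptotically quasi-nonexpansive mappings in a uniformly convex Banach space. We ask how far uniform convexity can be weakened, and show that the answer is different for every number of mappings. For each $N\geqslant1$ we construct an equivalent locally uniformly convex norm on $\ell_2$ in which both theorems (on closed convex sets) are true for at most $N$ mappings and false for $N+1$ mappings. The counterexample uses uniformly Lipschitzian quasi-nonexpansive mappings, constant steps $1/2$ and no errors. We also give an equivalent norm which is not uniformly convex and in which both theorems are true for every $N$.

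*2020 Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 46B03, 46B20.

*Key words and phrases.* Multi-step iteration, asymptotically quasi-nonexpansive mapping, uniformly equi-continuous mapping, common fixed point, uniform convexity, renorming.

## 1. Introduction and Preliminaries

Let $K$ be a nonempty closed convex subset of a real Banach space $E$, and let $F(T)$ be the fixed point set of $T\colon K\to K$. We call $T$ *asymptotically quasi-nonexpansive* if $F(T)\neq\emptyset$ and there are numbers $1\leqslant k_n\to1$ with
$$\|T^nx-p\|\leqslant k_n\|x-p\|\qquad(x\in K,\ p\in F(T),\ n\geqslant1).$$
If $k_n\equiv1$, it is *quasi-nonexpansive*. It is *uniformly equi-continuous* if its powers have a common modulus of uniform continuity, and *uniformly Lipschitzian* if they have a common Lipschitz constant. It is *semi-compact* if every bounded sequence with $x_n-Tx_n\to0$ has a convergent subsequence.

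A family $T_1,\dots,T_N$ with $F=\bigcap_iF(T_i)\neq\emptyset$ satisfies *Condition (B)* if some fixed convex combination of the numbers $\|x-T_ix\|$ is at least $f(d(x,F))$ on $K$. Here $f$ is nondecreasing, $f(0)=0$ and $f(t)>0$ for $t>0$. For $N=1$ this is the condition of Senter and Dotson [10].

Schu [9] studied the Mann iteration with $T^n$ in place of $T$. Schemes with two and three steps were treated by Khan and Takahashi [3], Shahzad and Udomene [11] and Xu and Noor [13], and uniformly equi-continuous mappings by Qin, Su and Shang [7]. Saluja [8] considered the scheme with $N$ steps: $x_1\in K$ and
$$x_n^{(0)}=x_n,\qquad x_n^{(i)}=\alpha_n^{(i)}T_i^nx_n^{(i-1)}+\beta_n^{(i)}x_n+\gamma_n^{(i)}g_n^{(i)}\quad(1\leqslant i\leqslant N),\qquad x_{n+1}=x_n^{(N)},\tag{1.1}$$
where the three coefficients are nonnegative and have sum $1$. We call (1.1) an *admissible process* if:

1. the $T_i$ are uniformly equi-continuous and asymptotically quasi-nonexpansive with a common sequence $\{k_n\}$, $\sum(k_n-1)<\infty$, and $F\neq\emptyset$;
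2. $\delta\leqslant\alpha_n^{(i)}\leqslant1-\delta$ for some $\delta>0$ and all large $n$;
3. $\sum_n\gamma_n^{(i)}<\infty$, and $\{g_n^{(i)}\}$ is a bounded sequence in $K$.

**Definition 1.1.** The space $E$ has *property $(P_N)$* if every admissible process in $E$ with $N$ mappings converges strongly to a point of $F$, provided that Condition (B) holds or one of the mappings is semi-compact.

Theorems 2.1 and 2.2 of [8] say that uniformly convex spaces have $(P_N)$ for every $N$. (We have made explicit the closedness of $K$, which is used in their proofs.) Inserting the identity as the first mapping shows that
$$\text{uniform convexity}\ \Longrightarrow\ (P_N)\text{ for all }N\ \Longrightarrow\ \cdots\ \Longrightarrow\ (P_3)\ \Longrightarrow\ (P_2)\ \Longrightarrow\ (P_1).\tag{1.2}$$

The proof in [8] applies the same convexity lemma once at each step, which suggests that the number of steps has no bearing on the geometry required. The purpose of this paper is to show that **none of the implications in (1.2) can be reversed**, even among locally uniformly convex renormings of $\ell_2$.

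The closest phenomenon known to us concerns nonexpansive mappings on compact sets and schemes without powers. There Ishikawa's theorem [2] for one mapping needs no convexity assumption on the norm, while Kuhfittig's theorem [5] uses strict convexity, which then serves for every finite family. We know of no earlier example that separates $N$ from $N+1$ mappings when $N\geqslant2$.

The idea is as follows. In a process that does not converge, the points $T_i^nx_n^{(i-1)}$ must keep finding long, almost flat chords of a sphere that start at $x_n$. Our norm offers such chords only along a prescribed curve, and changes their direction on $N$ different time scales. An orbit of a uniformly equi-continuous mapping that has stayed near a segment for a long time cannot follow a much faster change. Hence each time scale uses up one mapping, and one more mapping is needed to move $x_n$ along the curve.

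We write $y_n^{(i)}=T_i^nx_n^{(i-1)}$. Recall that a norm is *locally uniformly convex* if $\|x\|=\|x_n\|=1$ and $\|x+x_n\|\to2$ imply $x_n\to x$. We need three lemmas.

**Lemma 1.1** (see [4, 12]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has a Lipschitz extension to the whole space.*

**Lemma 1.2** ([8, Lemma 2.1]). *For an admissible process in any Banach space, $\lim\|x_n-p\|$ exists for every $p\in F$.*

The third lemma is a standard argument; compare [8, 11].

**Lemma 1.3.** *Suppose that an admissible process in a Banach space satisfies*
$$\liminf_{n\to\infty}\ \max_i\|x_n-T_ix_n\|=0.\tag{1.3}$$
*If Condition (B) holds or some $T_i$ is semi-compact, then $\{x_n\}$ converges to a point of $F$.*

*Proof.* By Lemma 1.2, $\{x_n\}$ is bounded. So the last term in
$$x_n^{(i)}=(1-\alpha_n^{(i)})x_n+\alpha_n^{(i)}y_n^{(i)}+\gamma_n^{(i)}(g_n^{(i)}-x_n)\tag{1.4}$$
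is absolutely summable. Hence $\|x_{n+1}-p\|\leqslant k_n^N\|x_n-p\|+\sigma_n$ for all $p\in F$, with $\{\sigma_n\}$ summable and independent of $p$. Iterating gives
$$\sup_{m\geqslant n}\|x_m-x_n\|\leqslant C\,d(x_n,F)+C\sum_{m\geqslant n}\sigma_m .$$
Either hypothesis, together with (1.3) and the continuity of the $T_i$, yields $\liminf d(x_n,F)=0$. Thus $\{x_n\}$ is Cauchy, and its limit lies in the closed set $F$. $\square$

## 2. Main Results

We first introduce a family of norms and describe the processes that violate (1.3) in them. We then choose one of these norms for each $N$.

Let $H=H_1\oplus H_2$ be the orthogonal sum of two copies of $\ell_2$, and let $E=\mathbb R\times H\times\mathbb R^d$, which is isomorphic to $\ell_2$. Its points are written $x=(\xi,u,z)$, with $z=(z(1),\dots,z(d))$. Hilbert norms are denoted by $|\cdot|$ and the maximum norm by $|\cdot|_\infty$. Fix the following data:

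- a number $M\geqslant12(d+1)$;
- a sequence $\{p_m\}$ in the unit ball of $H_1$ without convergent subsequences, such that $|p_m+p_l|\geqslant1$ for all $m,l$;
- numbers $h_m>0$ and nonempty sets $A_1,\dots,A_d\subset\mathbb N$.

Put
$$w_r(u)=\min\Big\{1,\ \inf_{m\in A_r,\ \pm}\big(|u\pm p_m|+h_m\big)\Big\},$$
and define $w$ in the same way with $\mathbb N$ in place of $A_r$. These functions are even and $1$-Lipschitz, and $0<w\leqslant w_r$. Using a sup-convolution, as in [6], set
$$\psi_r(u,t)=\sup_{v\in H}\Big\{\Big(\frac{w_r(v)\,t}{2M}\Big)^2-|u-v|^2\Big\},\qquad
\Phi(u,z)=|z|+|u|^2+\sum_{r=1}^d\Big(|u|^2+\psi_r(u,z(r))\Big).$$
Then $0\leqslant\psi_r(u,t)\leqslant t^2$, and $|u|^2+\psi_r(u,t)$ is the supremum of the convex functions
$$(u,t)\longmapsto 2\langle u,v\rangle-|v|^2+\Big(\frac{w_r(v)\,t}{2M}\Big)^2 .\tag{2.1}$$
So $\Phi$ is even, convex and bounded on bounded sets, and hence Lipschitz on bounded sets. We give $E$ the equivalent norm $\|\cdot\|$ whose unit ball is
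$$\{(\xi,u,z):\ |\xi|+\Phi(u,z)\leqslant M\}.$$
Whenever $\Phi(u,z)\leqslant M$, the point
$$\iota(u,z)=(M-\Phi(u,z),\,u,\,z)$$
is a unit vector. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $d$ and $M$.

**Lemma 2.1.** *Let $x=(\xi,u,z)$ and $x'=(\xi',u',z')$ be unit vectors, and let $\theta=2-\|x+x'\|$. Then*
$$\big(|\xi|+|\xi'|-|\xi+\xi'|\big)+\big(|z|+|z'|-|z+z'|\big)+|u-u'|^2+\sum_rw_r(u)^2\big(z(r)-z'(r)\big)^2\leqslant C\theta,\tag{2.2}$$
$$\|x-x'\|\leqslant C\big(|z-z'|+\sqrt\theta\big).\tag{2.3}$$
*In particular, $E$ is locally uniformly convex. Moreover, whenever $\Phi(u,z)\leqslant M$,*
$$\Big\|\tfrac12\big(\iota(u,0)+\iota(u,z)\big)-\iota(u,z/2)\Big\|\leqslant C\sum_rw_r(u)^2z(r)^2 .\tag{2.4}$$

*Proof.* Let $|t|\leqslant M$. In the supremum defining $\psi_r(u,t)$ we may keep only those $v$ that give a nonnegative value. They satisfy $|u-v|\leqslant w_r(v)/2$, and so
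$$\tfrac23w_r(u)\leqslant w_r(v)\leqslant2w_r(u).\tag{2.5}$$
Hence $0\leqslant\psi_r(u,t)\leqslant w_r(u)^2t^2$. This gives (2.4), because the other terms of $\Phi$ are affine on the segment from $(u,0)$ to $(u,z)$.

For a convex function $\varphi$ on $E$, call $\varphi(x)+\varphi(x')-2\varphi(\frac{x+x'}2)$ its defect. The midpoint is at distance $\theta/2$ from the unit sphere, so the defect of $|\xi|+\Phi$ is at most $C\theta$. The summands $|\xi|$, $|z|$ and $|u|^2$ give the first three terms of (2.2).

For the last term, choose $v$ so that (2.1) is nearly maximal at the midpoint. By (2.5), the defect of $|u|^2+\psi_r$ is at least $c\,w_r(\frac{u+u'}2)^2(z(r)-z'(r))^2$. Since $w_r$ is $1$-Lipschitz and $|u-u'|^2\leqslant C\theta$, (2.2) follows.

Finally,
$$|\xi-\xi'|=\big||\xi|-|\xi'|\big|+\big(|\xi|+|\xi'|-|\xi+\xi'|\big),\qquad \big||\xi|-|\xi'|\big|=|\Phi(u,z)-\Phi(u',z')|.$$
Thus (2.2) implies (2.3). Local uniform convexity follows from (2.2), (2.3) and $w>0$. $\square$

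For $x\neq0$ write $\hat x=x/\|x\|$. For a process in $E$ we use the notation
$$\hat x_n=(\xi_n,u_n,z_n),\qquad \hat y_n^{(i)}=(\xi_n^{(i)},u_n^{(i)},z_n^{(i)}).$$

**Lemma 2.2.** *Suppose that an admissible process in $E$, with any number $N$ of mappings, violates (1.3). After a translation and a multiplication by a nonzero scalar, we have $\|x_n\|\to1$ and $\|y_n^{(i)}\|\to1$, and there are $\tau>0$, a summable positive sequence $\{\kappa_n\}$ and integers $m(n)\to\infty$ such that, for all large $n$:*

(a) *$2-\|\hat x_n+\hat y_n^{(i)}\|\leqslant\kappa_n$ for all $i$, and $\|\hat x_{n+1}-(1-\alpha_n^{(N)})\hat x_n-\alpha_n^{(N)}\hat y_n^{(N)}\|\leqslant\kappa_n$;*

(b) *at least one of the times $n,n+1$ is active, where $n$ is called **active** if $\max_i|z_n^{(i)}-z_n|\geqslant\tau$;*

(c) *each of $|u_n-p_{m(n)}|^2$, $h_{m(n)}^2$ and $|p_{m(n+1)}-p_{m(n)}|^2$ is at most $\kappa_n$.*

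*Proof.* Translate so that $0\in F$. The limit of $\|x_n\|$ is positive, since otherwise (1.3) would hold. Rescale so that it is $1$.

Choose a summable sequence $\{\sigma_n\}$ that bounds the norm of the last term of (1.4) and satisfies $\|y_n^{(i)}\|\leqslant\|x_n^{(i-1)}\|+\sigma_n$. Put
$$a_n^{(i)}=\|x_n\|-\|x_n^{(i)}\|+2i\sigma_n,\qquad b_n^{(i)}=\|x_n\|-\|y_n^{(i)}\|+(2i-1)\sigma_n,$$
$$\Delta_n^{(i)}=(1-\alpha_n^{(i)})\|x_n\|+\alpha_n^{(i)}\|y_n^{(i)}\|-\big\|(1-\alpha_n^{(i)})x_n+\alpha_n^{(i)}y_n^{(i)}\big\| .$$
Then
$$a_n^{(0)}=0,\qquad b_n^{(i)}\geqslant a_n^{(i-1)},\qquad a_n^{(i)}\geqslant\alpha_n^{(i)}b_n^{(i)}+\Delta_n^{(i)} .$$
So all these numbers are nonnegative. The series $\sum_n a_n^{(N)}$ converges by telescoping, and downward induction on $i$ shows that they are all summable in $n$. In particular, $\|y_n^{(i)}\|-\|x_n\|$ and $\|x_{n+1}\|-\|x_n\|$ are absolutely summable. The triangle inequality gives, for large $n$,
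$$\Delta_n^{(i)}\geqslant\delta\min\{\|x_n\|,\|y_n^{(i)}\|\}\,\big(2-\|\hat x_n+\hat y_n^{(i)}\|\big).$$
Together with (1.4), this proves (a).

Suppose that, along a subsequence of $n$, we have $y_l^{(i)}-x_l\to0$ for all $i$ and for both $l=n$ and $l=n+1$. Then $x_l^{(i)}-x_l\to0$, and in particular $x_{n+1}-x_n\to0$. Uniform equi-continuity gives $T_i^nx_n-x_n\to0$ and $T_i^{n+1}x_n-x_n\to0$. Applying $T_i$ to the first relation yields $T_ix_n-x_n\to0$, contrary to the hypothesis. Now (b) follows from (a) and (2.3).

By (a) and (2.2), $\sum|u_{n+1}-u_n|^2<\infty$, and $\tau^2w(u_n)^2\leqslant C\kappa_n$ at active times. By (b) and the Lipschitz property of $w$, we get $\sum w(u_n)^2<\infty$. For large $n$, choose $m(n)$ and a sign with
$$|u_n\pm p_{m(n)}|+h_{m(n)}\leqslant2w(u_n).$$
Since $|p_m+p_l|\geqslant1$, the sign is eventually constant. Multiplying the process by $-1$ if necessary, we may take it to be minus. Since $h_{m(n)}\to0$, we have $m(n)\to\infty$. Enlarging $\kappa_n$ gives (c). $\square$

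**The space $E_N$.** Fix $N\geqslant1$, and put
$$d=2N+1,\qquad L=2^{N+2},\qquad\Lambda=16NL,\qquad M=12(d+1)\Lambda^2 .$$
Then $\Phi(u,z)\leqslant M-1$ whenever $|u|\leqslant3$ and $|z|_\infty\leqslant2\Lambda$.

With a power of two $R$ we associate the numbers
$$\ell_{N+1}=R^4,\qquad\ell_i=\ell_{i+1}^2\quad(1\leqslant i\leqslant N),\qquad\varepsilon=\exp(-\ell_1^2).$$
Let $\{R_j\}$ be the nondecreasing sequence that takes each value $R=2^\nu$, $\nu\geqslant\nu_0$, exactly $\lceil1/(\varepsilon R)\rceil$ times. Here $\nu_0$ is sufficiently large in terms of $N$, and the constants in our estimates do not depend on it. Then
$$\sum_j\varepsilon_jR_j=\infty,\qquad\sum_j\varepsilon_j\log R_j<\infty.\tag{2.6}$$
When $j$ is fixed, $R$, $\varepsilon$ and $\ell_i$ denote the numbers belonging to $R_j$.

Divide $\mathbb N$ into consecutive intervals $I_j$ with $\lceil3/\varepsilon_j\rceil$ elements. Choose a multiple $c_j$ of $8\ell_1$ in $I_j$, at distance at least $1/\varepsilon_j$ from both ends. For $m\in I_j$ put
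$$h_m^0=\begin{cases}\sqrt{\varepsilon/\max\{1,|m-c_j|\}},&|m-c_j|\leqslant\ell_1,\\ \varepsilon,&\text{otherwise,}\end{cases}
\qquad\text{and let}\qquad h_m=\sup_{l\in\mathbb N}\,(9/10)^{|m-l|}h_l^0 .$$
We have $\sum_{m\in I_j}(h_m^0)^2\leqslant C\varepsilon_j\log R_j$. Therefore
$$\sum_mh_m^2<\infty,\qquad\tfrac9{10}\leqslant h_{m+1}/h_m\leqslant\tfrac{10}9,\qquad\sup_mh_m\leqslant\sqrt{\varepsilon_1}.\tag{2.7}$$
Also,
$$h_m^0\leqslant h_m\leqslant Ch_m^0\qquad(|m-c_j|\leqslant\ell_1).\tag{2.8}$$
Indeed, $h_l^0\leqslant\sqrt{1+|m-l|}\,h_m^0$ for $l\in I_j$, while the indices $l\notin I_j$ contribute at most $(9/10)^{1/\varepsilon-\ell_1}\leqslant\varepsilon$ to the supremum.

Let $\{e_l\}_{l\geqslant0}$ be an orthonormal basis of $H_1$, and let $\Gamma(l+s)=(1-s)e_l+se_{l+1}$ for $0\leqslant s\leqslant1$. This polygonal curve satisfies $|\Gamma(t)+\Gamma(t')|\geqslant1$ and
$$\tfrac12\min\{1,|t-t'|\}\leqslant|\Gamma(t)-\Gamma(t')|\leqslant\sqrt2\,|t-t'|.\tag{2.9}$$
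Put
$$t_m=\sum_{l<m}h_l,\qquad p_m=\Gamma(t_m),\qquad U_j=[t_{c_j-\ell_1},\,t_{c_j+\ell_1}].$$
Then $t_m\to\infty$. The interval $U_j$ has length at most $C\sqrt{\varepsilon\ell_1}$, and distinct intervals $U_j$ are at distance at least $1$.

For each $j$ we mark $N+2$ disjoint intervals of integers, called *zones*:
$$Z_i=[c_j-\ell_i,\ c_j-\ell_i/2]\quad(1\leqslant i\leqslant N+1),\qquad Z_{N+2}=[c_j+\ell_1/2,\ c_j+\ell_1].$$
The zone $Z_i$ has *label* $i$ for $i\leqslant N+1$. The zone $Z_{N+2}$ has label $1$, and we put $\ell_{N+2}=\ell_1$. Let $A_r$ consist of the integers that lie in no zone or in a zone with label $r$. These data define the space $E_N$.

Let $V_i$ be the closed middle third of $[t_{\min Z_i},t_{\max Z_i}]$. Its length is at least $\frac16\sqrt{\varepsilon\ell_i}$. If $r$ is not the label of $Z_i$, then (2.8) and (2.9) give
$$w_r(p_m)\leqslant C\sqrt{\varepsilon\ell_i}\quad(m\in Z_i),\qquad w_r(p_m)\geqslant c\sqrt{\varepsilon\ell_i}\quad(t_m\in V_i).\tag{2.10}$$

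**Lemma 2.3.** *Every admissible process with $N$ mappings in $E_N$ satisfies (1.3).*

*Proof.* Suppose not, and apply Lemma 2.2. In this proof the constants may also depend on the process. Put $s_n=t_{m(n)}$. After discarding finitely many times, we have
$$s_n\to\infty,\qquad(s_{n+1}-s_n)^2\leqslant4\kappa_n<1 .$$

*Step 1: choice of the time intervals.* Charge the time $n$ to $j$ if the closed interval with ends $s_n,s_{n+1}$ meets $U_j$. Each time is charged at most once. By (2.6), there are infinitely many $j$ with
$$\sum_{n\text{ charged to }j}\kappa_n\leqslant\eta:=\varepsilon R.\tag{2.11}$$
We consider only large $j$ of this kind. The symbol $o(1)$ denotes a quantity that tends to $0$ as $j\to\infty$, uniformly in all other variables.

Let $n''$ be the first time with $s_n>\max U_j$, and let $n'$ be the last earlier time with $s_n<\min U_j$. Let $W_0$ be the set of times strictly between them. For $n\in W_0$ we have $s_n\in U_j$, so $\kappa_n\geqslant h_{m(n)}^2\geqslant\varepsilon/\ell_1$. Thus $|W_0|\leqslant R\ell_1$. The steps of $s_n$ between $n'$ and $n''$ are at most $2\sqrt{\varepsilon R}$, which is much less than the length of any $V_i$.

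Let $n^*$ be the first time in $W_0$ with $s_n>\max V_{N+1}$. For $i\leqslant N+1$, let $J_i$ be the interval of times that begins just after the last $n<n^*$ with $s_n<\min V_i$, and ends just before the next time with $s_n>\max V_i$. Define $J_{N+2}$ in the same way, with $n''$ in place of $n^*$. Then $J_1,\dots,J_{N+2}$ occur in this order in $W_0$, we have $s_n\in V_i$ on $J_i$, and $\max J_{N+1}=n^*-1$. Put
$$W_i=[\min J_i,\ n^*-2]\qquad(1\leqslant i\leqslant N+1).$$

The interval $V_i$ is crossed in $|J_i|+1$ steps, so (2.11) and the Cauchy–Schwarz inequality bound $|J_i|$ from below. On $W_i$ we have $|m(n)-c_j|\leqslant\ell_i$, and hence $\kappa_n\geqslant\varepsilon/\ell_i$. We obtain
$$|J_i|\geqslant c\,\ell_i/R,\qquad|W_i|\leqslant R\ell_i.\tag{2.12}$$

Let $n\in J_i$, and suppose that $r$ is not the label of $Z_i$. By (2.10) and Lemma 2.2(c), $w_r(u_n)\geqslant c\sqrt{\varepsilon\ell_i}$. By (2.2), the $r$-th coordinate of each $z_n^{(l)}-z_n$ is $O(\sqrt{R/\ell_i})$. Thus
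$$\text{on }J_i,\text{ each }z_n^{(l)}-z_n\text{ is within }o(1)\text{ of the coordinate axis given by the label of }Z_i.\tag{2.13}$$

*Step 2: $|z_n|<1/R$ on $W_1$.* Let $n\in W_0$ satisfy $|z_n|\geqslant\eta^{1/5}$, and put $v_n=z_n/|z_n|$. By (2.2), $|z_n||z_n^{(l)}|-\langle z_n,z_n^{(l)}\rangle\leqslant C\eta$. Hence
$$\big|z_n^{(l)}-|z_n^{(l)}|v_n\big|^2=\frac{2|z_n^{(l)}|}{|z_n|}\Big(|z_n||z_n^{(l)}|-\langle z_n,z_n^{(l)}\rangle\Big)\leqslant C\eta^{4/5}.\tag{2.14}$$
By Lemma 2.2(a), $z_{n+1}=\lambda v_n+O(\eta^{2/5})$ with $\lambda\geqslant\delta|z_n|$. Therefore
$$|z_{n+1}|\geqslant\tfrac\delta2|z_n|,\qquad|v_{n+1}-v_n|\leqslant C\eta^{1/5}.$$

Suppose that $|z_{n_1}|\geqslant1/R$ for some $n_1\in W_1$. Since $\eta=R\exp(-\ell_1^2)$, we have
$$R^{-1}(\delta/2)^{R\ell_1}\geqslant\eta^{1/5},\qquad R\ell_1\eta^{1/5}=o(1).$$
So the preceding estimates apply at all times $n\geqslant n_1$ in $W_0$, and $v_n=v_{n_1}+o(1)$ there. By (2.14), all the differences $z_n^{(l)}-z_n$ at these times lie within $o(1)$ of the line $\mathbb Rv_{n_1}$.

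One of the times $n^*-2,n^*-1\in J_{N+1}$ is active, and so is some time in $J_{N+2}$. By (2.13), the unit vector $v_{n_1}$ is then within $o(1)$ of both the $(N+1)$-st axis and the first axis. This is impossible.

*Step 3: the $z$-coordinate determines the point.* For $n\in W_1$, all the vectors $\hat x_n,\hat y_n^{(l)}$ have $H$-component $p_{c_j}+o(1)$. By Step 2, $|\xi_n|\geqslant1$. By (2.2), $\xi_n^{(l)}\operatorname{sgn}\xi_n\geqslant-o(1)$. Lemma 2.2(a) now shows that $\xi_n$ has constant sign on $W_1$.

Thus all these vectors have first coordinate $\pm(M-\Phi(u,z))+o(1)$, with a common sign. Any two of them, say $x$ and $x'$, with last components $z$ and $z'$, therefore satisfy
$$\|x-x'\|\leqslant C|z-z'|+o(1).\tag{2.15}$$
Note also that $x_n=\hat x_n+o(1)$ and $y_n^{(l)}=\hat y_n^{(l)}+o(1)$. Hence $x_n=x^*+o(1)$ on $W_1$, where $x^*=x_{\min W_1}\in K$.

*Step 4: each time scale uses up one mapping.* We prove, by induction on $i=1,\dots,N-1$, that
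$$z_n^{(i)}=o(1)\quad\text{and}\quad x_n^{(i)}=x^*+o(1)\qquad(n\in W_{i+1}).\tag{2.16}$$
By Step 3 or the induction hypothesis, $x_n^{(i-1)}=x^*+o(1)$ on $W_i$. Thus $y_n^{(i)}=T_i^nx^*+o(1)$ on $W_i$. Let $\omega$ be a common nondecreasing modulus of continuity of the mappings $T_i^l$, $l\geqslant0$. By (2.15),
$$|z^{(i)}_{a+l}-z^{(i)}_{b+l}|\leqslant C\,\omega\big(C|z_a^{(i)}-z_b^{(i)}|+o(1)\big)+o(1)\tag{2.17}$$
whenever $l\geqslant0$ and $a,b,a+l,b+l\in W_i$.

Put $\zeta_n=z_n^{(i)}(i)\in[-M,M]$. By (2.13) and Step 2, all the other coordinates of $z_n^{(i)}$ are $o(1)$ on $J_i$. Among the first $R+1$ times of $J_i$ there are two, $a$ and $a+q$ with $1\leqslant q\leqslant R$, such that $|\zeta_{a+q}-\zeta_a|\leqslant2M/R$. By (2.17),
$$\zeta_{n+q}-\zeta_n=o(1)\qquad(n\geqslant a,\ n+q\in W_i).\tag{2.18}$$

Let $Q\leqslant R\ell_{i+1}$ be any positive multiple of $q$. We use the intermediate value argument familiar from the universal chord theorem. Since $\ell_i=\ell_{i+1}^2$ and $\ell_{i+1}\geqslant R^4$, (2.12) gives $a+RQ\in J_i$. Consider the numbers
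$$\zeta_{n+Q}-\zeta_n,\qquad n=a,\ a+q,\ a+2q,\ \dots,\ a+(R-1)Q .$$
By (2.18), consecutive numbers in this list differ by $o(1)$. So if the list changes sign, one of its members is $o(1)$. If it does not, then the $R$ members with $n=a,a+Q,\dots,a+(R-1)Q$ have the same sign and add up to $\zeta_{a+RQ}-\zeta_a$. One of them then has modulus at most $2M/R$.

In both cases $z^{(i)}_{n+Q}-z_n^{(i)}=o(1)$ for some $n\in J_i$ with $n+Q\in J_i$, and the bound does not depend on $Q$. By (2.17),
$$z_n^{(i)}-z_{l}^{(i)}=o(1)\qquad(n,l\in W_{i+1},\ n\equiv l\bmod q).$$
Since $i\leqslant N-1$, the interval $W_{i+1}$ contains both $J_N$ and $J_{N+1}\setminus\{n^*-1\}$. By (2.12), each of these meets every residue class modulo $q$. So (2.13) and Step 2 show that, for every $n\in W_{i+1}$, the vector $z_n^{(i)}$ is within $o(1)$ of both the $N$-th axis and the $(N+1)$-st axis. Hence $z_n^{(i)}=o(1)$. The second part of (2.16) follows from (2.15) and (1.4).

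*Step 5: the last mapping.* If $n,n+1\in W_N$, then Step 2 and Lemma 2.2(a) give $z_n^{(N)}=o(1)$. Together with (2.16), this shows that no time in $W_N$, except possibly the last, is active. Since $|W_N|\geqslant3$, this contradicts Lemma 2.2(b). $\square$

**Lemma 2.4.** *There are uniformly Lipschitzian quasi-nonexpansive self-mappings $T_1,\dots,T_{N+1}$ of the closed unit ball of $E_N$ such that*
$$F(T_i)=\{0\}\quad\text{for all }i,\qquad\|x-T_Nx\|\geqslant c\|x\|,$$
*and there is a starting point for which the process with $\alpha_n^{(i)}=\beta_n^{(i)}=\frac12$ and $\gamma_n^{(i)}=0$ has no convergent subsequence and does not tend weakly to $0$.*

*Proof.* *Step 1: mappings of $\mathbb R^d$.* Let $\Omega_s\colon\mathbb R^2\to\mathbb R^2$ move each point of the square $\{|\zeta|_\infty=a\}$ counterclockwise along that square, by the signed arc length $as$. These mappings form a group that is $8$-periodic in $s$. They have a common Lipschitz constant, since they are positively homogeneous and preserve arc length on the unit square.

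Let $\mathbf b=(0,1)$. For $0\leqslant\chi\leqslant1$ put
$$\Theta_s(\chi,\zeta)=\chi\mathbf b+\Omega_s\big([\zeta-\chi\mathbf b]_\chi\big),$$
where $[\,\cdot\,]_\chi$ truncates each coordinate to $[-\chi,\chi]$. These mappings take values in $[-2,2]^2$, vanish for $\chi=0$, and are Lipschitz in $(\chi,\zeta)$ uniformly in $s$. Moreover,
$$\Theta_s\big(\chi,\Theta_{s'}(\chi,\zeta)\big)=\Theta_{s+s'}(\chi,\zeta),\qquad\text{and}\qquad\Theta_s(\chi,0)=(\chi s,0)\ \text{ if }|s|\leqslant1.\tag{2.19}$$

For $z\in\mathbb R^d$ and $v\in H_1$ put
$$\pi_iz=\big(z(i),z(N+1+i)\big)\quad(1\leqslant i\leqslant N),\qquad\chi_i(z)=\Big(1-L\sum_{l<i}|\pi_lz|\Big)_+\quad(1\leqslant i\leqslant N+1),$$
$$\chi_0(v)=\min\Big\{1,\ \big(2-10\inf_j|v-p_{c_j}|\big)_+\Big\}.$$
The points $p_{c_j}$ are $\frac12$-separated. So if $\chi_0(v)>0$, exactly one $j$ satisfies $|v-p_{c_j}|<\frac15$.

For $1\leqslant i\leqslant N$, define $G_{i,v}\colon\mathbb R^d\to[-2,2]^d$ by the following successive operations on $z$.

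1. Truncate all coordinates to $[-2,2]$.
2. Replace $\pi_iz$ by $\Theta_{1/\ell_i}(\chi_0(v)\chi_i(z),\pi_iz)$, where $\ell_i$ belongs to the index $j$ just described. If $\chi_0(v)=0$, the new value is $0$.
3. If $i=N$, replace $z(N+1)$ by the value of $\chi_{N+1}$ at the vector now obtained.

The function $\chi_i$ does not depend on $\pi_iz$ or $z(N+1)$. So by (2.19), $G_{i,v}^n$ is given by the same rule with $n/\ell_i$ in place of $1/\ell_i$. Hence $G_{i,v}^nz$ is Lipschitz in $(v,z)$, uniformly in $n$. The third operation ensures that
$$|G_{N,v}z|_\infty\geqslant\frac1{4NL}=\frac4\Lambda.\tag{2.20}$$
Finally, put
$$\widetilde G_vz=\begin{cases}\Lambda\,G_{N,v}z,&|z|_\infty\leqslant3,\\ G_{N,v}(z/\Lambda),&|z|_\infty>3,\end{cases}\qquad\qquad\mu(z)=\min\big\{1,\big||z|_\infty-3\big|\big\}.$$
By (2.20), $\mu=1$ on the range of $\widetilde G_v$, and $|z-\widetilde G_vz|_\infty\geqslant1$. For $|z|_\infty\leqslant3$, the point $\widetilde G_v^nz$ equals $\Lambda G_{N,v}^nz$ for odd $n$ and $G_{N,v}^nz$ for even $n$. For $|z|_\infty>3$, the same holds with the argument $z/\Lambda$ and with the parities interchanged.

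*Step 2: the mappings $T_i$.* To exclude nonzero fixed points we use a rescaled form of the mapping of Goebel, Kirk and Thele [1]. Let $S$ be the right shift on $H_2$ and $f_1$ the first basis vector. For $v\in H_1$ and $q\in H_2$ put
$$Y(v,q)=w(v)^2\,\frac{(w(v)^2-|q|)_+f_1+Sq}{\big|(w(v)^2-|q|)_+f_1+Sq\big|}.$$
The denominator is at least $w(v)^2/\sqrt2$, so $Y$ is Lipschitz. We have $|Y(v,q)|=w(v)^2>0$, and $Y(v,q)=Sq$ when $|q|=w(v)^2$. In particular, $Y(v,q)\neq q$.

Let $x=(\xi,u'+q,z)$ be a unit vector, with $u'\in H_1$ and $q\in H_2$. Let $P$ be the nearest point projection of $H_1$ onto its ball of radius $2$, and let $v=Pu'$. Define
$$\begin{aligned}
T_ix&=\iota\big(v+Y(v,q),\ G_{i,v}z\big)\qquad(1\leqslant i<N),\\
T_Nx&=\mu(z)\,\iota\big(v+Y(v,q),\ \widetilde G_vz\big),\\
T_{N+1}x&=\iota\big(v^++Y(v^+,q),\ 0\big),\qquad v^+=P\big(v+\min\{1,\Lambda|z|_\infty\}D(v)\big).
\end{aligned}$$
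Here $D\colon H_1\to H_1$ is a Lipschitz mapping to be chosen in Step 4. Extend each $T_i$ to $E_N$ by positive homogeneity.

Then $\|T_ix\|\leqslant\|x\|$ and $F(T_i)=\{0\}$, so each $T_i$ is quasi-nonexpansive. The powers $T_i^n$ are given by the same formulas, with $S^{n-1}Y$, $G_{i,v}^n$ and $\widetilde G_v^n$ in place of $Y$, $G_{i,v}$ and $\widetilde G_v$. Hence each $T_i$ is uniformly Lipschitzian. For $T_N$ we use here that $\mu(z)+\mu(z')\leqslant|z-z'|_\infty$ when $|z|_\infty\leqslant3<|z'|_\infty$. For $i\leqslant N$, the Lipschitz constants depend only on $N$.

If $x,x'$ are unit vectors and $0\leqslant\mu\leqslant1$, then $\|x-x'\|\leqslant2\|x-\mu x'\|$. So the inequality $|z-\widetilde G_vz|_\infty\geqslant1$ gives $\|x-T_Nx\|\geqslant c\|x\|$.

*Step 3: the first $N$ steps follow almost flat chords.* Define vectors in $\mathbb R^d$ by
$$b_n^{(0)}=0,\qquad b_n^{(i)}=G_{i,p_n}^n\big(b_n^{(i-1)}/2\big)\quad(1\leqslant i\leqslant N).$$
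We claim that
$$\sum_rw_r(p_n)^2\,b_n^{(i)}(r)^2\leqslant Ch_n^2.\tag{2.21}$$
This is clear if $n$ lies in no zone, since then $w_r(p_n)\leqslant h_n$ for all $r$.

Let $n\in I_j$ lie in a zone with label $r$. Then $\ell_r/2\leqslant|n-c_j|\leqslant\ell_r$ and $\chi_0(p_n)=1$. By construction,
$$\pi_lb_n^{(i)}=0\quad(l>i),\qquad\pi_lb_n^{(i)}=2^{l-i}\pi_lb_n^{(l)}\quad(l\leqslant i).$$
Since $8\ell_l$ divides $c_j$, (2.19) gives $|\pi_lb_n^{(l)}|\leqslant\ell_r/\ell_l\leqslant1/\ell_r$ for $l<r$.

If $r\leqslant N$, it follows that $\chi_r\geqslant\frac12$ at the $r$-th step. So $\pi_rb_n^{(r)}=(s,0)$ with $|s|\geqslant\frac14$. By the choice of $L$, every $\chi_l$ with $r<l\leqslant N+1$ then vanishes at the point where it is evaluated.

Thus, for each label $r\leqslant N+1$, all coordinates of $b_n^{(i)}$ other than the $r$-th have modulus at most $1/\ell_r$. By (2.10), their contribution to (2.21) is at most $C\varepsilon/\ell_r\leqslant Ch_n^2$. Since $w_r(p_n)\leqslant h_n$, the claim follows.

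*Step 4: the orbit.* We choose values of $D$ inductively so that
$$x_n=\rho_n\,\iota(p_n+q_n,0),\qquad\rho_n>0,\quad q_n\in H_2,\quad|q_n|\leqslant200h_n^2.\tag{2.22}$$
Start with $\rho_1=1$ and $q_1=0$. By (2.7), all the $h_n$ are as small as we wish when $\nu_0$ is large.

Assume (2.22) for $n$. Apply (2.4), (2.21) and the uniform Lipschitz property to $T_1,\dots,T_N$ in turn. This gives
$$x_n^{(i)}=\rho_n\big(\iota(p_n,b_n^{(i)}/2)+O(h_n^2)\big)\qquad(1\leqslant i\leqslant N),$$
except that $b_n^{(N)}$ is replaced by $\Lambda b_n^{(N)}$ when $n$ is odd. Hence
$$\rho':=\|x_n^{(N)}\|=\rho_n(1+O(h_n^2)),\qquad\rho'\leqslant\rho_n.$$
The unit vector $x_n^{(N)}/\rho'$ has $H_1$-component $p_n'=p_n+O(h_n^2)$. By (2.20), its last component satisfies $\Lambda|z|_\infty\geqslant1$.

Consequently, if $|v|\leqslant2$, the choice $D(p_n')=v-p_n'$ makes $x_{n+1}$ equal to
$$X(v)=\tfrac12\big(x_n+\rho'\,\iota(v+q(v),0)\big).$$
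Here $q(v)\in H_2$ depends continuously on $v$, and $|q(v)|=w(v)^2$.

For $|\lambda-1|\leqslant h_n$ let
$$v_\lambda=\frac{\rho_n}{\rho'}\,(2\lambda p_{n+1}-p_n).$$
Then $|v_\lambda-p_n|\leqslant(2+2\sqrt2)h_n+O(h_n^2)\leqslant5h_n$, so $|q(v_\lambda)|\leqslant36h_n^2$. Since $\Phi(u,0)=(d+1)|u|^2$, we get $\|X(v_\lambda)\|=\rho_n(1+O(h_n^2))$. By the intermediate value theorem, some $\lambda$ in this range satisfies $\|X(v_\lambda)\|=\lambda\rho_n$. Fix it, and put
$$D(p_n')=v_\lambda-p_n',\qquad\rho_{n+1}=\lambda\rho_n .$$
The vector $X(v_\lambda)$ has positive first coordinate, $H_1$-component $\rho_{n+1}p_{n+1}$, and last component $0$. So it has the form (2.22), with
$$|q_{n+1}|\leqslant\tfrac35(200+36)h_n^2\leqslant200h_{n+1}^2 .$$
This completes the induction.

We have $|D(p_n')|\leqslant6h_n$. By (2.7) and (2.9), $|p_n'-p_l'|\geqslant c\max\{h_n,h_l\}$ for $n\neq l$. Thus $D$ is well defined and Lipschitz on $\{p_n'\}$, and Lemma 1.1 extends it to $H_1$.

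Finally, $\rho_{n+1}\geqslant(1-Ch_n^2)\rho_n$, so by (2.7) the nonincreasing sequence $\{\rho_n\}$ has a positive limit. Since $\{p_n\}$ has no convergent subsequence, neither has $\{x_n\}$. The first coordinate of $x_n$ is at least $\rho_n$, so $x_n$ does not tend weakly to $0$. $\square$

**Theorem 2.1.** *For every $N\geqslant1$ there is an equivalent locally uniformly convex norm on $\ell_2$ that has property $(P_N)$ but not property $(P_{N+1})$. More precisely, in this norm:*

(i) *every admissible process with at most $N$ mappings converges strongly to a common fixed point, provided that Condition (B) holds or one of the mappings is semi-compact;*

(ii) *there are $N+1$ uniformly Lipschitzian quasi-nonexpansive self-mappings of the closed unit ball, satisfying Condition (B) with a linear function $f$ and including a semi-compact mapping, for which some process (1.1) with steps $\frac12$ and no errors has no convergent subsequence.*

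*Proof.* Take the space $E_N$, which is locally uniformly convex by Lemma 2.1. Part (i) follows from Lemmas 2.3 and 1.3, together with (1.2). Part (ii) follows from Lemma 2.4. Indeed, the inequality $\|x-T_Nx\|\geqslant c\|x\|=c\,d(x,F)$ makes $T_N$ semi-compact, and gives Condition (B) with equal weights and $f(t)=ct/(N+1)$. $\square$

**Theorem 2.2.** *There is an equivalent locally uniformly convex norm on $\ell_2$ that has property $(P_N)$ for every $N$ and is not uniformly convex.*

*Proof.* In the general construction take $d=1$, $M=24$, $p_m=e_m$, $h_m=1/m$ and $A_1=\mathbb N$. Suppose that an admissible process violates (1.3). By Lemma 2.2, $m(n)\to\infty$ and $|e_{m(n+1)}-e_{m(n)}|\to0$, which is impossible. So Lemma 1.3 gives $(P_N)$ for every $N$.

The unit vectors $\iota(e_m,0)$ and $\iota(e_m,1)$ are at distance at least $c$. By (2.4), their midpoint has norm $1-O(m^{-2})$. Hence the norm is not uniformly convex. $\square$

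**Remark 2.1.** Theorem 2.2 extends the conclusions of Theorems 2.1 and 2.2 of [8] to a space that is not uniformly convex. Theorem 2.1 shows that no condition on the norm can be necessary and sufficient for these conclusions for two different numbers of mappings.

**Remark 2.2.** Part (i) of Theorem 2.1 has the full generality of [8], whereas part (ii) uses $k_n\equiv1$, uniformly Lipschitzian mappings, constant steps, a bounded domain and no errors. The separation of $N$ from $N+1$ therefore persists under any combination of these restrictions. It also persists if Condition (B) and semi-compactness are considered separately.

## 3. Conclusion

The classes of Banach spaces in which the theorems of [8] hold for $1,2,3,\dots$ mappings form a strictly decreasing sequence, and their intersection is strictly larger than the class of uniformly convex spaces. All these distinctions occur among locally uniformly convex renormings of Hilbert space. We have not obtained an intrinsic geometric description of property $(P_N)$, and we do not know whether the same hierarchy appears for the smaller class of asymptotically nonexpansive mappings.
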